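# Variance-Sensitive Risk Tail Bounds for On-Line Algorithms: Selection Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

For losses in $[0,1]$, the average risk of the hypotheses generated by an on-line algorithm obeys a Bernstein bound driven by the variance of the on-line losses. We show that, without convexity, no learner that outputs a single hypothesis can always match this bound, even if it knows the algorithm. When the average on-line loss is at most $m$ and the average variance is at most $v$, the best possible bound is obtained by replacing the sample size $n$ with $n/\ln(m/v)$. This is exact to first order provided $m/v\to\infty$, $v\ge\ln(1/\delta)/n$, and the failure probability $\delta$ satisfies $\ln(1/\delta)/\ln\ln n\to\infty$.

## 1 Introduction

In this paper, we ask how much of the concentration enjoyed by an on-line algorithm can be passed on to a single hypothesis. Cesa-Bianchi and Gentile [4] showed how to pick, among the hypotheses that an arbitrary on-line algorithm generates on $n$ i.i.d. examples, one whose risk is at most

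$$M_n+O\left(\frac{(\ln n)^2}{n}+\sqrt{\frac{M_n\ln n}{n}}\right) \tag{1}$$

with probability $1-1/n$. Here $M_n$ is the average on-line loss, and losses lie in $[0,1]$. Their proof applies Bernstein's inequality and then bounds each variance by the corresponding risk. If that step is omitted, the *average* risk of the ensemble is found to be at most $M_n+O\big(\ln n/n+\sqrt{V_n\ln n/n}\big)$, where $V_n$ is the average conditional variance of the on-line losses. Since $V_n$ can be far smaller than $M_n$, one would like the same improvement in (1).

We prove that this is impossible, and we find what is possible instead. Suppose that $M_n\le m$ and $V_n\le v$, and write $B=\ln(1/\delta)$ and $\Lambda=\ln(m/v)$. Assume that $\Lambda\to\infty$, $v\ge B/n$ and $B/\ln\ln n\to\infty$. Then the smallest excess over $M_n$ that can be guaranteed with failure probability $\delta$ has order

$$\frac{B\Lambda}{n}+\sqrt{\frac{vB\Lambda}{n}},$$

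and we determine it up to a factor $1+o(1)$. For $\delta=1/n$, $m=1$ and $v=(\ln n)/n$, it equals $(1+o(1))(\ln n)^2/n$, while the excess of the average risk is $O(\ln n/n)$. So the squared logarithm in (1), which comes from a harmonic sum in the proof, is unavoidable once $V_n$ replaces $M_n$ under the square root. The lower bound holds for all learners, including those that rerun the algorithm or return a hypothesis outside the ensemble. A second example shows that a gap between averaging and selection remains for $\{0,1\}$-valued losses.

Selecting from the ensemble by testing goes back to Littlestone [12], and (1) sharpens a bound of Cesa-Bianchi, Conconi and Gentile [3]. Bounds that exploit the variance are known for the average risk and, under convexity, for the average hypothesis [18, 11, 17, 10]. They are also known for selection from a fixed class, where every candidate is tested on the whole sample [14, 15]. Bhaskara et al. [1] improve on drawing a hypothesis uniformly from the ensemble, with a guarantee in expectation. The closest negative results we know of [13, 8] limit the accuracy with which the risk of a learner can be evaluated at one sample size. Our bound comes from accumulating such uncertainty over $\Lambda$ time scales of a single run. Lower bounds were posed as an open problem in [4], and we know of no earlier one that separates selection from averaging by an unbounded factor.

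**Notation.** The examples $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. in $\mathcal X\times\mathcal Y$. A hypothesis is a map $h$ from $\mathcal X$ to a decision space $\mathcal D$, and $\ell:\mathcal D\times\mathcal Y\to[0,1]$ is the loss. We write $\mathrm{risk}(h)$ and $\mathrm{var}(h)$ for the mean and the variance of $\ell(h(X),Y)$. An *on-line algorithm* $A$ produces the ensemble $H_0,\dots,H_{n-1}$, where $H_t$ is a function of $Z^t=(Z_1,\dots,Z_t)$. A *learner* is any map, possibly randomized, from $Z^n$ to a hypothesis $\widehat H$. Its random choices are included in all probabilities, and $\mathrm{risk}(\widehat H)$ is the risk of the hypothesis actually returned.

## 2 A variance bound for the average risk

Let $r_t=\mathrm{risk}(H_t)$, $v_t=\mathrm{var}(H_t)$ and $\ell_{t,i}=\ell(H_t(X_i),Y_i)$, and set

$$M_n=\frac1n\sum_{t=0}^{n-1}\ell_{t,t+1},\qquad \mu_n=\frac1n\sum_{t=0}^{n-1}r_t,\qquad V_n=\frac1n\sum_{t=0}^{n-1}v_t .$$

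Our bounds are stated through the function

$$\Gamma(w,a)=\inf_{0<\lambda<1}\frac{a+w\,\psi(\lambda)}{\lambda},\qquad\text{where}\quad \psi(\lambda)=-\lambda-\ln(1-\lambda)=\sum_{p\ge2}\frac{\lambda^p}{p},$$

for $w\ge0$ and $a>0$. It is nondecreasing in each argument, and $\Gamma(cw,ca)=c\,\Gamma(w,a)$ for $c>0$. From $\lambda^2/2\le\psi(\lambda)\le\lambda^2/(2(1-\lambda))$ we get

$$\max\big\{a,\sqrt{2wa}\big\}\le\Gamma(w,a)\le a+\sqrt{2wa}. \tag{2}$$

For $w>0$, maximizing $\lambda x-w\psi(\lambda)$ over $\lambda$ shows that $x=\Gamma(w,a)$ is the positive root of

$$x-w\ln(1+x/w)=a, \tag{3}$$

and that the infimum is attained at $\lambda=x/(x+w)$.

Our benchmark is the following form of Freedman's inequality.

**Lemma 1** *For any on-line algorithm and any $v,B>0$,*

$$\mathbb P\big(V_n\le v,\ \mu_n>M_n+\Gamma(v,B/n)\big)\le e^{-B}.$$

*Proof.* The martingale differences $r_t-\ell_{t,t+1}$ are bounded by $1$. Hence $\exp\big(\lambda n(\mu_n-M_n)-(e^\lambda-1-\lambda)nV_n\big)$ has expectation at most $1$ for every $\lambda>0$ [7]. Use $e^\lambda-1-\lambda\le\psi(\lambda)$, and apply Markov's inequality at the optimal $\lambda$. ∎

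When $\mathcal D$ is convex and the loss is convex in the decision, the average hypothesis inherits this bound. We shall see that for general losses $\Gamma(v,B/n)$ must be replaced by $\Gamma(v,B\Lambda/n)$. In both theorems below, $\delta$, $m$ and $v$ are functions of $n$ such that, with $B=\ln(1/\delta)$ and $\Lambda=\ln(m/v)$,

$$\frac Bn\le v\le m\le1,\qquad \Lambda\to\infty,\qquad \frac{B}{\ln\ln n}\to\infty. \tag{4}$$

These conditions imply $\Lambda\le\ln n$ for large $n$.

## 3 Hiding the good hypotheses of an ensemble

A hypothesis followed by $k$ examples can be tested on them only to accuracy about $\Gamma(v_t,B/k)$. We build an algorithm whose hypotheses beat a common baseline by slightly less than this amount, at every scale of $k$. The advantages add up in $M_n$, although none of them can be confirmed separately. To keep the learner from confirming them on the earlier examples, we hide each good hypothesis among many bad ones, as in sparse mixture detection [5].

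Fix integers $n=k_1>k_2>\dots>k_{J+1}\ge0$ and, for $j=1,\dots,J$, distinct numbers $p_j,q_j\in(0,1)$. The instance space is a single point, so hypotheses are just decisions. The decision space consists of disjoint finite sets $\mathcal D_1,\dots,\mathcal D_J$ and one extra *default* decision. A label is a vector of bits $y_a$, one for each $a\in\bigcup_j\mathcal D_j$.

Each $a\in\mathcal D_j$ has a *type*, good or bad. Given the types, the bits are independent, and $y_a$ has mean $q_j$ if $a$ is good and $p_j$ if $a$ is bad. The default decision is never good. The types are drawn once, before the sample: each $a\in\mathcal D_j$ is good with probability $\pi_j$, independently of the others.

Let $L_a(t)$ be the likelihood ratio, good against bad, of the bits of $a$ in $Z^t$. Given $Z^t$, the types are independent, and the odds that $a\in\mathcal D_j$ is good are

$$\omega_a(t)=\frac{\pi_j}{1-\pi_j}\,L_a(t).$$

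At time $n-k_j$ the algorithm $A$ picks a decision $a_j\in\mathcal D_j$ that maximizes $\omega_a(n-k_j)$, breaking ties in a fixed order. It sets $H_t=a_j$ for $n-k_j\le t<n-k_{j+1}$, and it plays the default decision in the last $k_{J+1}$ trials. For the losses used below, $a_j$ is simply an empirical risk minimizer over $\mathcal D_j$. Let $\mathcal A$ be the event that $a_1,\dots,a_J$ are all good.

**Lemma 2** *Let $0<\theta\le1$ and $b\ge0$ satisfy, for every $j$,*

$$k_j\ln\Big(q_j^{1+\theta}p_j^{-\theta}+(1-q_j)^{1+\theta}(1-p_j)^{-\theta}\Big)\le\theta b. \tag{5}$$

*Then the sizes $|\mathcal D_j|$ and the probabilities $\pi_j$ can be chosen so that the following holds. For every learner, and every event $\mathcal E$ determined by $Z^n$ with $\mathbb P(\mathcal A\setminus\mathcal E)\le1/4$,*

$$\mathbb P\big(\mathcal E,\ \widehat H\text{ is not good},\ \text{at most one }a_j\text{ is bad}\big)\ \ge\ \tfrac14\,e^{-b}\,(24J)^{-3/\theta}.$$

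*In particular, this lower bound holds for some fixed assignment of types, under which the examples are i.i.d.*

*Proof.* Let $K=24J$ and $\tau=K^{3/\theta}e^b$. Fix $j$, put $d=n-k_j$, and let $Q$ be the law of the bits of a good decision in $\mathcal D_j$. The variable $L(d)$ takes finitely many positive values, so some $z>0$ maximizes $z^\theta Q(L(d)\ge z)$. With $\alpha=Q(L(d)\ge z)>0$, maximality gives

$$Q\big(L(d)\ge zu\big)\le\alpha u^{-\theta}\qquad\text{for all }u>0. \tag{6}$$

Choose $\pi_j/(1-\pi_j)=K/z$ and $|\mathcal D_j|=\lceil K/(\pi_j\alpha)\rceil$. Then $K\le|\mathcal D_j|\pi_j\alpha\le2K$.

We first show that $a_j$ is likely to be good. Each $a\in\mathcal D_j$ independently satisfies $\omega_a(d)\ge K$ with probability at least $\pi_j\alpha$. Hence $\omega_{a_j}(d)\ge K$ except with probability at most $e^{-K}\le1/K$. When $\omega_{a_j}(d)\ge K$, the conditional probability given $Z^d$ that $a_j$ is bad is at most $1/K$. So $a_j$ is bad with probability at most $2/K$.

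Next we show that no odds become large by time $n$. Under $Q$ we have $L(n)=L(d)L'$, where $L'$ is independent of $L(d)$, and (5) says that $\mathbb E_Q[(L')^\theta]\le e^{\theta b}$. Conditioning on $L'$ and using (6),

$$Q\big(\omega(n)>\tau\big)\le\alpha\,(K/\tau)^\theta e^{\theta b}\le\alpha K^{-2}.$$

The expected number of good $a\in\mathcal D_j$ with $\omega_a(n)>\tau$ is therefore at most $2/K$. The expected number of bad ones is no larger, because given $Z^n$ such a decision is more likely to be good than bad.

Let $\mathcal B$ be the event that $\omega_a(n)\le\tau$ for all $a$. Summing over $j$ gives $\mathbb P(\mathcal A\cap\mathcal B)\ge1-6J/K=3/4$, and so $\mathbb P(\mathcal A\cap\mathcal B\cap\mathcal E)\ge1/2$.

Finally, let $\mathcal A'\supseteq\mathcal A$ be the event that every $a_j$ other than $\widehat H$ is good. Condition on $Z^n$ and on the learner's random choices. This determines $\widehat H$, the $a_j$, and whether $\mathcal B\cap\mathcal E$ holds, and it leaves the type of $\widehat H$ independent of $\mathcal A'$. On $\mathcal B$, the conditional probability that $\widehat H$ is not good is at least $1/(1+\tau)$. Thus

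$$\mathbb P\big(\mathcal E,\ \mathcal A',\ \widehat H\text{ is not good}\big)\ge\frac{\mathbb P(\mathcal A'\cap\mathcal B\cap\mathcal E)}{1+\tau}\ge\frac1{4\tau}.$$

On $\mathcal A'$ at most one $a_j$ is bad. The last claim of the lemma follows by averaging over the types. ∎

We can now prove the main result.

**Theorem 3** *Assume (4) and fix $\varepsilon>0$. For all large $n$ there are finite sets $\mathcal X,\mathcal Y,\mathcal D$, a loss with values in $[0,1]$, and an on-line algorithm $A$ with the following property. For every learner there is a distribution under which*

$$\mathbb P\Big(M_n\le m,\ \ V_n\le v,\ \ \mathrm{risk}(\widehat H)>M_n+(1-\varepsilon)\,\Gamma\big(v,B\Lambda/n\big)\Big)>\delta .$$

Take $\delta=1/n$ and $m=1$. For $v=(\ln n)/n$, (2) gives $\Gamma(v,B\Lambda/n)\sim(\ln n)^2/n$. For $v=n^{-\beta}$ with $0<\beta<1$, it gives $\Gamma(v,B\Lambda/n)\sim\sqrt{2\beta v/n}\,\ln n$. The second case shows that there is no constant $C$ for which

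$$\mathrm{risk}(\widehat H)\le M_n+C\sqrt{\frac{V_n\ln n}{n}}+\frac{C(\ln n)^C}{n}$$

can be guaranteed with probability $1-1/n$. The theorem does not say that $(\ln n)^2/n$ is needed in (1) itself, since under (4) we have $\Gamma(v,B\Lambda/n)=o\big(\sqrt{mB/n}\big)$.

*Proof.* Fix $0<\eta<\min\{1,\varepsilon\}/9$ and let $n$ be large.

*The time scales.* Put $\kappa=4nv/(\eta m)$, so that $\kappa\ge4B/\eta$ and $\kappa=o(n)$. Let $k_1=n$ and $k_{j+1}=k_j-\lfloor\eta k_j\rfloor$, and let $J$ be the last index with $k_J>\kappa$. Define

$$u_j=\frac{k_j-k_{j+1}}{k_j}\in[\eta/2,\eta],\qquad \sigma=\sum_{j=1}^Ju_j .$$

We have $\sum_j-\ln(1-u_j)=\ln(n/k_{J+1})$. This lies between $\Lambda-\ln(4/\eta)$ and $\Lambda$, because $(1-\eta)\kappa\le k_{J+1}\le\kappa$. Since $u_j\le-\ln(1-u_j)\le u_j/(1-\eta)$, it follows that

$$(1-2\eta)\Lambda\le\sigma\le\Lambda,\qquad J\le(2/\eta)\ln n. \tag{7}$$

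*The loss.* Set

$$w=(1-3\eta)\frac{nv}{\Lambda},\qquad x=\Gamma\big(w,(1-5\eta)B\big),\qquad q_j=\frac{w}{k_j},\qquad p_j=\frac{w+x}{k_j}.$$

Both $w$ and $B$ are at most $nv$. So (2) gives $x\le3nv$, and $p_j\le4nv/\kappa=\eta m\le\eta$. The default decision has constant loss $\eta m$, and for $a\in\mathcal D_j$ we set

$$\ell(a,y)=\eta m+(1-\eta)(y_a-p_j)\in[0,1].$$

Every decision that is not good has risk exactly $\eta m$. A good decision in $\mathcal D_j$ has risk $\eta m-(1-\eta)x/k_j$. The variance of a decision in $\mathcal D_j$ is at most $q_j$ if it is good, and at most $p_j$ if it is bad. Hence, whenever at most one $a_j$ is bad,

$$nV_n\le\sigma w+\eta x\le nv. \tag{8}$$

*Condition (5).* Take $\theta=\eta$ and drop the index $j$. Let $g=\ln(p/q)$ and $\varphi=p-q-qg$. By (3), $k\varphi=(1-5\eta)B$. Moreover,

$$\varphi=q(e^g-1-g)\ge\frac{qg^2}{2},\qquad \varphi=\int_q^p\frac{s-q}{s}\,ds\ge\frac{(p-q)^2}{2p}.$$

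We use $e^{-\theta g}\le1-\theta g+\theta^2g^2/2$ and $\big(\frac{1-q}{1-p}\big)^\theta\le1+\theta\frac{p-q}{1-p}$. The argument of the logarithm in (5) is then at most

$$1+\theta\left(\varphi+\frac{\theta qg^2}{2}+\frac{(p-q)^2}{1-p}\right)\le1+\theta(1+4\eta)\varphi .$$

So (5) holds with $b=(1-\eta)B$, and we choose $|\mathcal D_j|$ and $\pi_j$ as in Lemma 2.

*The on-line loss.* On $\mathcal A$ we have $n\mu_n=n\eta m-(1-\eta)x\sigma$ and

$$n(M_n-\mu_n)=\sum_{t=0}^{n-1}\mathbf 1\{H_t\text{ is good}\}\,(\ell_{t,t+1}-r_t).$$

Given the types, the right-hand side is a sum of martingale differences, and its second moment is at most $\sigma w\le nv$. By Chebyshev's inequality, the event

$$\mathcal E=\big\{nM_n\le n\eta m-(1-\eta)x\sigma+2\sqrt{nv}\big\}$$

satisfies $\mathbb P(\mathcal A\setminus\mathcal E)\le1/4$. By (7) and the homogeneity of $\Gamma$,

$$(1-\eta)x\sigma\ge(1-\eta)(1-2\eta)(1-5\eta)\,\Gamma(nv,B\Lambda)\ge(1-8\eta)\,\Gamma(nv,B\Lambda).$$

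Also $\sqrt{nv}=o(\Gamma(nv,B\Lambda))$ by (2). Hence $\mathcal E$ implies

$$M_n\le\eta m-(1-9\eta)\,\Gamma(v,B\Lambda/n). \tag{9}$$

By (8) and (9), the event in Lemma 2 is contained in the event in the theorem. For some assignment of types, its probability is at least $\frac14\,\delta\,e^{\eta B}(24J)^{-3/\eta}$. This exceeds $\delta$, because $\ln(24J)=O(\ln\ln n)=o(B)$. ∎

The loss just used takes many values. For a $\{0,1\}$-valued loss we have $v_t\le\min\{r_t,1-r_t\}$. Lemma 1, with a union bound over $v\in\{1/n,2/n,\dots,1\}$, then shows that with probability $1-1/n$ the average risk is at most

$$M_n+O\left(\sqrt{\frac{M_n(1-M_n)\ln n}{n}}+\frac{\ln n}{n}\right). \tag{10}$$

The same construction shows that a single hypothesis cannot attain even this bound.

**Proposition 4** *For all large $n$ there are a $\{0,1\}$-valued loss and an on-line algorithm such that, for every learner, some distribution satisfies*

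$$\mathbb P\left(M_n\le1-\frac{\ln n\,\ln\ln n}{20n},\ \ \mathrm{risk}(\widehat H)\ge1-\frac1n\right)>\frac1n .$$

*In particular, no learner can guarantee (10) with probability $1-1/n$.*

*Proof.* Let $B=\ln n$, $J=\lfloor\sqrt B\rfloor$, $k_j=\lceil n2^{1-j}\rceil$ and $g_j=j+\ln B$. Set $p_j=1/n$ and $q_j=B/(4g_jk_j)$. For large $n$ we have $p_j<q_j<1$ and $\ln(q_j/p_j)\le g_j$. Let $\ell(a,y)=1-y_a$, and give the default decision loss $1$. A decision that is not good has risk at least $1-1/n$.

With $\theta=1/g_J$, the argument of the logarithm in (5) is at most $1+q_j(e^{\theta g_j}-1)\le1+2\theta q_jg_j$. So (5) holds with $b=B/2$. On $\mathcal A$,

$$n(1-\mu_n)=\sum_{j=1}^J(k_j-k_{j+1})\,q_j=\Big(\frac1{16}+o(1)\Big)B\ln B .$$

This sum also bounds the second moment of the martingale used in the previous proof. By Chebyshev's inequality, $\mathcal E=\{n(1-M_n)\ge(B\ln B)/20\}$ satisfies $\mathbb P(\mathcal A\setminus\mathcal E)\le1/4$. Lemma 2 now gives probability at least $\exp\big(-B/2-O(\sqrt B\ln B)\big)>1/n$.

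On the event in the statement, $G=n(1-M_n)$ satisfies $G/B\ge(\ln B)/20\to\infty$. The excess of $\mathrm{risk}(\widehat H)$ over $M_n$ is at least $(G-1)/n$, whereas (10) allows only $O(\sqrt{GB}+B)/n$. ∎

## 4 Selecting a hypothesis that matches the lower bound

We now give a rule that attains the bound of Theorem 3. It sees only $\delta$ and the losses $\ell_{t,i}$ with $i>t$, as does the rule of [4], and it does not know $m$ or $v$. It tests each hypothesis by betting, following [16, 15]. It then makes a random choice to avoid a union bound over the ensemble, in the spirit of [2].

Let $n\ge3$ and $\gamma=1/\ln n$. Let $\mathcal G$ be the set of integer powers of $1+\gamma$ lying in $[1/(2n+2),1)$, so that $|\mathcal G|=O(\ln^2n)$. Put $s_n=\sum_{k=1}^n1/k$. For $\rho\ge0$ define

$$W_t(\rho)=\frac{1}{(n-t)\,s_n\,|\mathcal G|}\sum_{\lambda\in\mathcal G}\ \prod_{i=t+1}^n\big(1+\lambda(\rho-\ell_{t,i})\big).$$

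Each $W_t$ is positive, continuous, strictly increasing and unbounded, and $\sum_tW_t(0)\le1$. So there is a unique $\widehat\rho$ with $\sum_tW_t(\widehat\rho)=4/\delta$. The rule returns

$$\widehat H=H_t\quad\text{with probability}\quad\frac\delta4\,W_t(\widehat\rho). \tag{11}$$

Given $Z^t$, each product in $W_t(r_t)$ has independent factors of mean $1$. Therefore

$$\mathbb P\big(\mathrm{risk}(\widehat H)>\widehat\rho\big)=\frac\delta4\sum_t\mathbb E\big[W_t(\widehat\rho)\,\mathbf 1\{r_t>\widehat\rho\}\big]\le\frac\delta4\sum_t\mathbb E\,W_t(r_t)=\frac\delta4. \tag{12}$$

It remains to bound $\widehat\rho$. Let

$$R_t=\frac1{n-t}\sum_{i>t}\ell_{t,i},\qquad S_t=\frac1{n-t}\sum_{i>t}(\ell_{t,i}-R_t)^2,\qquad B'=\ln\frac{4s_n|\mathcal G|}{\delta}.$$

The next lemma holds for every sample.

**Lemma 5** *Let $0\le\rho\le\widehat\rho$, and let $I$ be a set of indices with $D_t:=\rho-R_t>0$ for all $t\in I$. If $s>0$ and $\sum_{t\in I}\frac1{n-t}\le s\le s_n$, then*

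$$\sum_{t\in I}\frac{D_t}{1+D_t}\le(1+\gamma)\,\Gamma\Big(\sum_{t\in I}S_t,\ s\,(B'-\ln s)\Big).$$

*Proof.* For $s\le s_n$ we have $B'-\ln s>1$, so $s(B'-\ln s)$ is increasing in $s$. We may thus assume that $I$ is nonempty and $s=\sum_{t\in I}1/(n-t)$.

For $|y|\le1$ and $0<\lambda<1$, the power series of the logarithm gives $\ln(1+\lambda y)\ge\lambda y-\psi(\lambda)y^2$ (see also [6]). Fix $\lambda\in\mathcal G$ and $t\in I$, and let $\lambda_t=\lambda/(1+\lambda D_t)\le\lambda$. Then

$$1+\lambda(\rho-\ell_{t,i})=(1+\lambda D_t)\big(1+\lambda_t(R_t-\ell_{t,i})\big).$$

Take logarithms, sum over $i$, and use $\ln(1+\lambda D_t)\ge\lambda D_t/(1+D_t)$. This yields

$$\prod_{i>t}\big(1+\lambda(\rho-\ell_{t,i})\big)\ge e^{(n-t)c_t},\qquad\text{where}\quad c_t=\frac{\lambda D_t}{1+D_t}-\psi(\lambda)S_t .$$

Since $\sum_tW_t(\rho)\le4/\delta$, Jensen's inequality gives

$$\exp\Big(\frac1s\sum_{t\in I}c_t\Big)\le\sum_{t\in I}\frac{e^{(n-t)c_t}}{s\,(n-t)}\le\frac{e^{B'}}{s}.$$

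Put $a=s(B'-\ln s)$ and $w=\sum_{t\in I}S_t$. We have shown that $\sum_{t\in I}D_t/(1+D_t)\le(a+w\psi(\lambda))/\lambda$ for every $\lambda\in\mathcal G$.

The infimum defining $x=\Gamma(w,a)$ is attained at $\lambda^*=x/(x+w)$, as a limit if $w=0$. Since $x\ge a\ge|I|/n$ and $w\le|I|$, we have $\lambda^*\ge1/(n+1)$. Hence $\mathcal G$ contains a point of $[\lambda^*/(1+\gamma),\lambda^*)$. Because $\psi(\lambda)/\lambda$ is increasing, using this point costs at most a factor $1+\gamma$. ∎

To apply Lemma 5 we must control $\sum_tR_t$ and $\sum_tS_t$. A late example enters these sums with total weight of order $\ln n$, so Bernstein's inequality would leave an error as large as the bound we want. Hardy's inequality avoids this.

**Lemma 6** *For $0\le t<n$, let $f_t:\mathcal X\times\mathcal Y\to[0,1]$ be determined by $Z^t$. Suppose that on a fresh example $f_t$ has mean $\bar f_t$ and variance at most $v_t$. Then, for $0<u\le w$,*

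$$\mathbb P\left(nV_n\le w,\ \ \sum_{t=0}^{n-1}\frac1{n-t}\sum_{i>t}\big(f_t(Z_i)-\bar f_t\big)>9\sqrt{wu}\right)\le e^{-u}.$$

*Proof.* The double sum equals $\sum_{i=1}^n\xi_i$, where $\xi_i=\sum_{t<i}(f_t(Z_i)-\bar f_t)/(n-t)$ is a martingale difference. Write $\mathbb E_{i-1}$ for expectation given $Z^{i-1}$.

The dual form of Hardy's inequality [9, Theorem 331] states that $\sum_j\big(\sum_{k\ge j}x_k/k\big)^p\le p^p\sum_kx_k^p$ for $x_k\ge0$ and $p>1$. We apply Minkowski's inequality, and then Hardy's with $k=n-t$ and $j=n-i+1$. For every integer $p\ge2$ this gives

$$\sum_i\mathbb E_{i-1}|\xi_i|^p\le\sum_i\Big(\sum_{t<i}\frac{v_t^{1/p}}{n-t}\Big)^p\le p^p\,nV_n\le p!\,e^p\,nV_n .$$

Let $\lambda=\sqrt{u/w}/(2e)$, so that $e\lambda\le1/2$. Expanding the exponential,

$$\sum_i\ln\mathbb E_{i-1}e^{\lambda\xi_i}\le nV_n\sum_{p\ge2}(e\lambda)^p\le2e^2\lambda^2\,nV_n .$$

The variable $\exp\sum_i\big(\lambda\xi_i-\ln\mathbb E_{i-1}e^{\lambda\xi_i}\big)$ has mean $1$. So, outside an event of probability at most $e^{-u}$, the condition $nV_n\le w$ implies $\sum_i\xi_i\le u/\lambda+2e^2\lambda w=3e\sqrt{wu}$. ∎

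**Theorem 7** *Assume (4) and fix $\varepsilon>0$. For all large $n$, and for every loss with values in $[0,1]$, every on-line algorithm and every distribution, the hypothesis (11) satisfies*

$$\mathbb P\Big(M_n\le m,\ \ V_n\le v,\ \ \mathrm{risk}(\widehat H)>M_n+(1+\varepsilon)\,\Gamma\big(v,B\Lambda/n\big)\Big)\le\delta .$$

For $\delta\le1/n$, a deterministic rule comes within a factor $2+o(1)$ of this bound. Compute (11) with $\delta/n$ in place of $\delta$, and return the most probable hypothesis. The randomized rule returns that hypothesis with probability at least $1/n$, so the failure probability grows by a factor of at most $n$. Since $\ln(n/\delta)\le2B$, the theorem applies with parameters $\delta/n$ and $2v$.

*Proof.* All $O(\cdot)$ and $o(\cdot)$ terms are uniform over losses, algorithms and distributions. Let $\Phi=\Gamma(nv,B\Lambda)$ and $U=\sqrt{nvB}$. By (2) and (4),

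$$B'=(1+o(1))B,\qquad B\le U\le nv,\qquad U\le\Phi/\sqrt\Lambda,\qquad \Phi\le nv\big(\Lambda+\sqrt{2\Lambda}\big)=o(nm).$$

Apply Lemma 1 with $2B$ in place of $B$. Apply Lemma 6 with $u=2B$ and $w=2nv$, once to $f_t(x,y)=\ell(H_t(x),y)$ and once to $f_t(x,y)=(\ell(H_t(x),y)-r_t)^2$. The latter function has mean $v_t$ and variance at most $v_t$, and its average over $Z_{t+1},\dots,Z_n$ is at least $S_t$. Outside an event of probability at most $3e^{-2B}\le3\delta/4$, the condition $V_n\le v$ therefore implies

$$\sum_tR_t\le nM_n+O(U),\qquad \sum_tS_t\le nv+O(U). \tag{13}$$

In view of (12), it suffices to show that (13) and $M_n\le m$ imply $n\widehat\rho\le nM_n+(1+o(1))\Phi$.

Let $\rho=\min\{\widehat\rho,2m\}$ and $I^*=\{t:R_t<\rho\}$. For $t\in I^*$ we have $D_t\le2m\le2$ and $S_t\le R_t\le2m$. By (13),

$$n\rho\le nM_n+O(U)+\sum_{t\in I^*}D_t. \tag{14}$$

We split the last sum at $n-t=\kappa$, where now $\kappa=\sqrt\Lambda\,nv/m$. Note that $\kappa\ge\sqrt\Lambda\,B$ and $\kappa=o(n)$.

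*Late hypotheses.* Let $K\le\kappa$ be a power of two, and let $I=\{t\in I^*:K\le n-t<2K\}$. The trivial bound and Lemma 5 with $s=1$ give

$$\sum_{t\in I}D_t\le\min\big\{2mK,\ 6\,\Gamma(2mK,B')\big\}=O\big(\sqrt{mKB}\big).$$

Here we use the first term if $2mK\le B'$ and the second otherwise. Summing over $K$, the indices with $n-t\le\kappa$ contribute $O(\sqrt{m\kappa B})=O(\Lambda^{1/4}U)=o(\Phi)$.

*Early hypotheses.* Now let $I=\{t\in I^*:n-t>\kappa\}$. For $t\in I$ and $k=n-t$, Lemma 5 applied to $\{t\}$ with $s=1/k$ gives

$$D_t\le6\,\Gamma\Big(1,\frac{B'+\ln k}{k}\Big)=o(1),$$

uniformly in $t$. Moreover, $\sum_{t\in I}1/(n-t)\le1+\ln(n/\kappa)\le\Lambda\le s_n$ for large $n$. Lemma 5 applied to $I$ with $s=\Lambda$, together with (13), then gives

$$\sum_{t\in I}D_t\le(1+o(1))\,\Gamma\big(nv+O(U),\,B\Lambda\big).$$

We claim that the right-hand side is at most $(1+o(1))\Phi$. If $nv\ge B\sqrt\Lambda$, then $U\le\Lambda^{-1/4}nv$, and the claim follows from the homogeneity and monotonicity of $\Gamma$. Otherwise, (2) gives

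$$\Gamma\big(nv+O(U),B\Lambda\big)\le B\Lambda+O(B\Lambda^{3/4})\le(1+o(1))\Phi .$$

Substituting both parts into (14), we obtain $n\rho\le nM_n+(1+o(1))\Phi$. This is less than $2nm$ for large $n$. Hence $\rho=\widehat\rho$, which completes the proof. ∎

## 5 Conclusions and open problems

Under (4), Theorems 3 and 7 show that the best excess over $M_n$ attainable by a single hypothesis is $(1+o(1))\,\Gamma(v,B\Lambda/n)$, whereas the average risk has excess at most $\Gamma(v,B/n)$. The lower bound allows the learner to know the algorithm and to use the sample in any way. The upper bound only tests each hypothesis on later examples.

Cesa-Bianchi and Gentile asked whether their factors $\ln n$ could be reduced to $\ln(nM_n)$. For variance-sensitive bounds, our results settle this for the factor that comes from the harmonic sum. At $v=B/n$ the optimal excess is asymptotic to $(B/n)\ln(nm/B)$, so that factor can be reduced to $\ln(nm/B)$ and no further.

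Several questions remain. We do not cover the range $\ln(1/\delta)=O(\ln\ln n)$, which includes fixed $\delta$. Our decision spaces depend on $n$ and may be very large, and it would be useful to know how the gap depends on $|\mathcal D|$. Finally, we have not proved an upper bound that matches Proposition 4.
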